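# Spin-Stabilized Polarization in Attitude Synchronization on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-torque control law of Pereira and Dimarogonas for aligning body-fixed axes of rigid bodies, with distance functions that are smooth and have positive derivative on their whole domain. A configuration in which the agents split into two opposite groups is never a local minimum of the network's disagreement. We show that the unactuated spin can nevertheless make it attracting. For every connected graph, almost all inertias for which the pointing axes are major or minor principal axes, and all sufficiently small damping gains, every nondegenerate split attracts an open set of initial conditions. On a tree, all $2^{N-1}$ equilibrium patterns then attract open sets, including the global maximum of the disagreement. For asymmetric flat plates pointing along their normals, no resonant tuning of the spins is needed. We also determine which bodies are responsible. On trees, synchronization is almost global if each pointing axis either is non-principal or has equal transverse moments of inertia. Any other body destroys this property when connected to two suitably chosen balls.

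## I. Introduction

A formation of satellites that aims its instruments in a common direction needs to agree on one body axis only. In [1], Pereira and Dimarogonas propose a family of distributed torque laws for this task. For principal axes, they also propose a law that uses only the two torques orthogonal to the axis. An agent that applies this law may keep spinning about its axis. We ask whether that spin can change the configuration to which the network converges.

In [1], almost global synchronization on trees is proved for distance functions that blow up when two neighbors are opposed. For bounded distance functions, it is remarked that configurations with opposed neighbors are unstable, and the supporting linearization is carried out for kinematic agents. In [2], kinematic agents are shown to synchronize almost globally on every connected undirected graph, for a class of distance functions that includes the linear ones. Known obstructions on the sphere come from distance functions with spurious local minima [3], from directed graphs [4], and from repulsive couplings [5]. Here the graph is undirected, all couplings are attractive, and the limiting configurations are saddles or maxima.

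Spin can hold a conservative system at a maximum of its potential. For time-invariant linear gyroscopic systems, however, the Kelvin–Tait–Chetaev theorem says that positive definite damping destroys this stability [6]. Known ways around that theorem use circulatory forces [7] or indefinite damping [8]. In [9], the uniform rotations of a single asymmetric top in a resisting medium are analyzed. Our mechanism is the transfer of damping from one mode to another by a parametric resonance. This idea is known from ion cooling in Penning traps [10] and from parametric anti-resonance [11], where the modulation is imposed externally. In a network, the spinning agents supply the modulation. The difficulty is to stabilize $N-1$ collective modes at once, for all roll angles, with only the $N$ spins to choose.

Our main contribution is Theorem 9. For almost all inertias with major or minor pointing axes, and for small damping, it shows that spin stabilizes *every* nondegenerate split of *every* connected graph. For such agents and gains, the analogue of the theorem of [2] fails on every connected graph, already for linear distance functions (Corollary 10). Theorem 8 shows that, for asymmetric flat plates and small damping, most spins in a large box are stabilizing. Theorems 6 and 7 identify exactly which bodies can cause a failure on trees.

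Section III states the problem, and Section IV develops the tools. Sections V and VI treat tree graphs and arbitrary graphs, respectively.

## II. Notation

We write $S(a)b=a\times b$, and $\mathbf 1$ for the vector of ones. The plane orthogonal to $e_3\in\mathbb R^3$ is identified with $\mathbb C$, and $i$ is the imaginary unit. On $\mathbb C^n$ we use the real inner product $\operatorname{Re}v^*z$. Symmetry of a real-linear map $E$, and its adjoint $E^\dagger$, refer to this product.

A *trigonometric polynomial* is a finite sum of *linear* terms $z\mapsto e^{i\lambda t}Pz$ and *antilinear* terms $z\mapsto e^{i\lambda t}P\bar z$, with constant matrices $P$ and real *frequencies* $\lambda$. Its mean over $t$ is denoted by $\langle\cdot\rangle$.

## III. Problem Statement

Consider $N\ge2$ rigid bodies on a connected undirected graph, and let $\mathcal N_j$ be the set of neighbors of agent $j$. This agent has inertia $J_j>0$, a body-fixed unit vector $\bar n_j$, and pointing direction $n_j=R_j\bar n_j$, where

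$$\dot R_j=R_jS(\omega_j),\qquad J_j\dot\omega_j=-\omega_j\times J_j\omega_j+T_j. \tag{1}$$

Each edge carries a distance function $f_{jl}=f_{lj}\in\mathcal C^2([0,2])$, with $f_{jl}(0)=0$ and $f'_{jl}>0$ on $[0,2]$. With $\Pi_j=I-\bar n_j\bar n_j^T$, the constrained law of [1] is

$$T_j=-k\,\sigma(\|\Pi_j\omega_j\|)\,\Pi_j\omega_j+\sum_{l\in\mathcal N_j}f'_{jl}(1-n_j^Tn_l)\;\bar n_j\times R_j^Tn_l. \tag{2}$$

Here $k>0$ is the damping gain, and $\sigma$ is positive and $\mathcal C^1$ with $\sigma(0)=1$. We also allow (2) to be applied to non-principal axes. The disagreement $D=\sum_{\{j,l\}}f_{jl}(1-n_j^Tn_l)$, summed over the edges, and the energy $V=D+\frac12\sum_j\omega_j^TJ_j\omega_j$ satisfy

$$\dot V=-k\sum_j\sigma(\|\Pi_j\omega_j\|)\|\Pi_j\omega_j\|^2. \tag{3}$$

**Definition 1.** A *pattern* is a vector $\epsilon\in\{\pm1\}^N$ with $\epsilon_1=1$. A configuration has pattern $\epsilon$ if $n_j=\epsilon_jn_1$ for all $j$. It is *polarized* if $\epsilon\ne\mathbf 1$. Let $L=L_\epsilon$ be the symmetric matrix with

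$$v^TLv=\sum_{\{j,l\}}\epsilon_j\epsilon_l\,f'_{jl}(1-\epsilon_j\epsilon_l)(v_j-v_l)^2.$$

The pattern is *nondegenerate* if $\ker L=\mathbb R\mathbf 1$.

On a tree, every pattern is nondegenerate. The matrix $L$ is the Hessian of $D$ in each tangent direction, and $\epsilon^TL\epsilon<0$ when $\epsilon\neq\mathbf 1$. Thus no polarized configuration is a local minimum of $D$.

**Problem 1.** Determine for which bodies and patterns the closed loop (1)–(2) can drive a nonempty open set of initial conditions to a polarized configuration.

## IV. Proposed Solution

### A. Preliminaries

We use two auxiliary results. The first is an instance of first-order averaging [12].

**Proposition 1.** Let $P(t)$ be a trigonometric polynomial acting on $z=(\eta,x)\in\mathbb C^{N-1}\times\mathbb C^N$. Let its frequencies be fixed, and let its coefficients depend continuously on a parameter in a compact set. Suppose that, for each parameter value,

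$$\langle P\rangle=\Sigma-\operatorname{diag}(0,\Gamma),$$

where $\Gamma$ is positive diagonal, $\Sigma$ is skew-Hermitian, and the block $\Sigma_{x\eta}$ from $\eta$ to $x$ is injective. Then, for small $\delta>0$, the system $\dot z=(\delta P(t)+O(\delta^2))z$, with a uniform remainder, is exponentially stable uniformly in the parameter.

*Proof.* Let $\langle P\rangle z=\lambda z$ with $\operatorname{Re}\lambda\ge0$. Then $\operatorname{Re}\lambda\,\|z\|^2=-x^*\Gamma x$, so $x=0$. Hence $\Sigma_{x\eta}\eta=0$ and $z=0$. Thus $\langle P\rangle$ is Hurwitz.

Let $U$ be the zero-mean primitive of $P-\langle P\rangle$. The substitution $z=(I+\delta U)\zeta$ gives $\dot\zeta=\delta(\langle P\rangle+O(\delta))\zeta$. A quadratic Lyapunov function for $\langle P\rangle$, chosen continuously in the parameter, proves the claim. ∎

**Proposition 2.** Let $X$ be a $\mathcal C^1$ vector field on a product of copies of $\mathcal S^2$, $SO(3)$ and $\mathbb R$. Let $\mathcal K$ be a compact set of equilibria, and let $\gamma>0$. Suppose that, at each point of $\mathcal K$, the linearization has an eigenvalue with real part greater than $\gamma$ and none with real part equal to $\gamma$. Then the initial conditions whose trajectories approach $\mathcal K$ form a null set.

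Criteria of this kind are known, and linear instability alone is not sufficient [13]. A proof is given in the Appendix.

### B. Spinning Configurations

Fix a pattern $\epsilon$. Near the configuration $n_j=\epsilon_je_3$, define the tilts $\theta_j\in e_3^\perp=\mathbb C$ by $\epsilon_jn_j=e^{S(\theta_j)}e_3$. To first order, $n_j\times n_l=\epsilon_j\epsilon_l(\theta_l-\theta_j)$. The linearized coupling torque on agent $j$, in the inertial frame, is therefore $-(L\theta)_j$.

For the rest of this section, all pointing axes are principal. Choose the body frames so that

$$J_j=\operatorname{diag}(A_j,B_j,C_j),\qquad \bar n_j=\epsilon_je_3.$$

Write $R_j=e^{S(\theta_j)}e^{\phi_jS(e_3)}$ and $\omega_j=(w_j,\Omega_j)\in\mathbb C\times\mathbb R$. Thus $\phi_j$ is the roll angle and $\Omega_j$ is the spin. Put

$$\xi=(\theta_2-\theta_1,\dots,\theta_N-\theta_1,w_1,\dots,w_N).$$

The set $\xi=0$ is invariant. On it, $\theta_1$ and $\Omega$ are constant and $\dot\phi=\Omega$.

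Let $g_j=C_j\Omega_j$ and $\mathcal J_jw=A_j\operatorname{Re}w+iB_j\operatorname{Im}w$. Linearizing (1)–(2) at $\theta=w=0$ gives

$$\dot\theta_j=e^{i\phi_j}w_j,\qquad \mathcal J_j\dot w_j=-i\Omega_j(\mathcal J_j-C_j)w_j-kw_j-e^{-i\phi_j}(L\theta)_j, \tag{4}$$

with $\phi_j=\phi_j(0)+\Omega_jt$. Equivalently,

$$\frac{d}{dt}\big(e^{i\phi_j}\mathcal J_jw_j\big)+(k-ig_j)\dot\theta_j+(L\theta)_j=0. \tag{5}$$

Since $L\mathbf 1=0$, these equations induce a linear system for $\xi$.

**Example 1.** Take two opposed agents with $(A,B,C)=(1,3,4)$, $f(s)=s$, spins $\Omega_1=\Omega_2=2$, and equal roll angles. In the rotating frame, $\theta_1-\theta_2$ obeys a time-invariant equation with characteristic polynomial

$$3\lambda^4+4k\lambda^3+(16+k^2)\lambda^2+12k\lambda+20+4k^2.$$

This polynomial is Hurwitz exactly when $0<k<1$.

The example does not yet produce an open set of initial conditions, because the roll angles drift apart when the spins are perturbed. This motivates the following definition.

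**Definition 2.** A spin vector $\Omega\in\mathbb R^N$ is *trapping* for $\epsilon$ if the linear system (4) for $\xi$ is exponentially stable, uniformly in $\phi(0)$.

Equivalently, there is a time $t_*>0$ at which the transition matrix has norm less than $1/2$ for all $\phi(0)$. Trapping therefore persists under small changes of the spins and of the principal moments. Rescaling time shows that it is also preserved by

$$(\Omega,k,L)\mapsto(c\Omega,\,ck,\,c^2L),\qquad c>0. \tag{6}$$

**Proposition 3.** If $\Omega^\star$ is trapping for $\epsilon$, then the torus $\{\theta=w=0,\ \Omega=\Omega^\star\}$ is Lyapunov stable for (1)–(2). For all initial conditions in a neighborhood of this torus, $n(t)$ converges exponentially to a configuration with pattern $\epsilon$.

*Proof.* The time-$t_*$ map is $\mathcal C^1$, preserves $\{\xi=0\}$, and leaves $(\theta_1,\Omega)$ unchanged on that set. On the torus, the derivative of its $\xi$-component with respect to $\xi$ has norm less than $1/2$. By compactness, on a neighborhood of the torus the map reduces $\|\xi\|$ by at least one half, and changes $(\theta_1,\Omega)$ by at most $c\|\xi\|$ for a constant $c$.

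The total change of $(\theta_1,\Omega)$ under iteration is then at most $2c\|\xi(0)\|$. A trajectory that starts close enough never leaves the neighborhood. Along it, $\xi\to0$ and $\theta_1$ converges, both exponentially. ∎

Trapping at a maximum of $D$ is compatible with (3). Indeed, $C_j\dot\Omega_j=(A_j-B_j)\operatorname{Re}w_j\operatorname{Im}w_j$, so an asymmetric body can draw the required energy from its spin.

### C. Large Damping

For major and minor axes, polarized patterns can be trapped only when the gain is not too large.

**Proposition 4.** Let $(C_j-A_j)(C_j-B_j)>0$ for all $j$, and put

$$r_j=\max(A_j,B_j)\left(\frac{\max(|C_j-A_j|,|C_j-B_j|)}{\min(|C_j-A_j|,|C_j-B_j|)}\right)^{1/2}.$$

If $\epsilon\ne\mathbf 1$ and $k^2\ge\|L\|\max_jr_j$, then no spin vector is trapping for $\epsilon$.

*Proof.* Take $\theta(0)=\epsilon$ and $w(0)=0$. Define

$$u_j=\frac{(L\theta)_j}{k-ig_j},\qquad v_j=\frac{e^{i\phi_j}\mathcal J_jw_j}{k-ig_j},\qquad Y=\theta+v.$$

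By (5), $\dot Y=-u$, so

$$\tfrac12\tfrac{d}{dt}Y^*LY=-k\|u\|^2-\operatorname{Re}u^*Lv.$$

Multiply the real and imaginary parts of the second equation in (4) by $|C_j-A_j|\operatorname{Re}w_j$ and $|C_j-B_j|\operatorname{Im}w_j$, and add them. The terms in $\Omega_j$ cancel. Integration and the Cauchy–Schwarz inequality give $k\|v_j\|\le r_j\|u_j\|$ in $L^2(0,t)$. Hence $Y^*LY\le\epsilon^TL\epsilon<0$ for all $t\ge0$, which rules out $\xi\to0$. ∎

### D. Precession and Nutation

Assume that $\epsilon$ is nondegenerate, that $\Omega_j>0$, and that $(C_j-A_j)(C_j-B_j)>0$ for all $j$. Define $\mu_j\ne0$ and $\rho_j>0$ by

$$\mu_j\rho_j^2=C_j/A_j-1,\qquad \mu_j\rho_j^{-2}=C_j/B_j-1.$$

Then $|\mu_j|<1$ if $C_j<A_j+B_j$, and $\mu_j=1$ if $C_j=A_j+B_j$. Put $\alpha_j=(1+\mu_j)\Omega_j$, $\beta_j=(1-\mu_j)\Omega_j$, and

$$\mathsf c_j=\tfrac12(\rho_j+\rho_j^{-1})e^{i(\phi_j(0)+\alpha_jt)},\qquad \mathsf s_j=\tfrac12(\rho_j-\rho_j^{-1})e^{i(\phi_j(0)+\beta_jt)}.$$

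We have $|\mathsf c_j|^2-|\mathsf s_j|^2=1$, and $\mathsf s_j\neq0$ exactly when $A_j\ne B_j$. Without indices, $\alpha,\beta,\mathsf c,\mathsf s$ denote diagonal matrices.

Let $G=\operatorname{diag}(g_j)$ and $H=G^{-1/2}LG^{-1/2}$. Denote the nonzero eigenvalues of $H$ by $\nu_2,\dots,\nu_N$. Let the columns of $W$, indexed by $2,\dots,N$, be corresponding real orthonormal eigenvectors. For $z=(\eta,x)\in\mathbb C^{N-1}\times\mathbb C^N$, put

$$Ez=W\eta+\mathsf c\bar x+\mathsf sx,\qquad\text{so that}\qquad E^\dagger v=(W^Tv,\ \mathsf c\bar v+\bar{\mathsf s}v).$$

**Proposition 5.** A real-linear change of variables $\xi\mapsto z$, bounded together with its inverse uniformly in $t$ and $\phi(0)$, transforms (4) into

$$\dot z=(F+kK)z,\qquad F=-iE^\dagger HE,\qquad Kz=-iE^\dagger G^{-1}(i\alpha\mathsf c\bar x+i\beta\mathsf sx). \tag{7}$$

Moreover, $\langle K\rangle=-\operatorname{diag}(0,\Gamma)$, where $\Gamma_{jj}=\frac12(A_j^{-1}+B_j^{-1})$.

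*Proof.* Let $u=-k\dot\theta-L\theta$. Consider one agent and omit its index. With $q=-i\mathcal Jw/g$, equation (5) reads

$$\tfrac d{dt}(\theta-e^{i\phi}q)=iu/g.$$

When $u=0$, the real and imaginary parts of $q$ obey $\dot q_1=-\Omega\mu\rho^2q_2$ and $\dot q_2=\Omega\mu\rho^{-2}q_1$. The general solution is $\sqrt g\,e^{i\phi}q=\mathsf c\bar x+\mathsf sx$, with $x\in\mathbb C$ constant.

For general $u$, use this formula to define $x$, and set $y=\sqrt g(\theta-e^{i\phi}q)$. Variation of constants gives $\mathsf c\dot{\bar x}+\mathsf s\dot x=-iu/\sqrt g$. Therefore

$$\sqrt g\,\theta=y+\mathsf c\bar x+\mathsf sx,\qquad \sqrt g\,\dot\theta=i\alpha\mathsf c\bar x+i\beta\mathsf sx,$$

$$\dot y=iu/\sqrt g,\qquad \dot x=i(\mathsf c\bar u+\bar{\mathsf s}u)/\sqrt g.$$

For the whole network, set $\eta=W^Ty$. Since $Hy=HW\eta$, we obtain (7). By nondegeneracy, $z=0$ exactly when $\xi=0$. The map $\xi\mapsto z$ depends continuously on finitely many angles, which gives the bounds.

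The $\eta$-component of $Kz$ has zero mean. Its $x_j$-component is

$$-g_j^{-1}\big[(\alpha_j|\mathsf c_j|^2-\beta_j|\mathsf s_j|^2)x_j-(\alpha_j-\beta_j)\mathsf c_j\bar{\mathsf s}_j\bar x_j\big].$$

The second term has frequency $2\mu_j\Omega_j\neq0$. The coefficient of $x_j$ in the bracket is $\Omega_j\big(1+\frac12\mu_j(\rho_j^2+\rho_j^{-2})\big)=g_j\Gamma_{jj}$. ∎

The $\eta_m$ describe collective precessions, and the $x_j$ describe individual nutations. On average, only the nutations are damped. By Proposition 1, it remains to couple every precession to them.

Expanding $F$ shows that its frequencies belong to the following lists:

$$\text{linear terms: }\ \alpha_j-\alpha_l,\ \ \beta_j-\beta_l,\ \ \pm\beta_j;\qquad \text{antilinear terms: }\ \alpha_j,\ \ \alpha_j-\beta_l. \tag{8}$$

## V. Tree Graphs

In this section, we determine which bodies can prevent almost global synchronization.

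**Definition 3.** An agent is *safe* if $\bar n_j$ is not a principal axis, or if it is a principal axis and $A_j=B_j$.

**Theorem 6.** Consider a tree of safe agents, the closed loop (1)–(2), and any $k>0$. For almost all initial conditions, $n_j(t)-n_l(t)\to0$ for all $j,l$.

*Proof.* For each agent with a principal axis, the closed loop is invariant under rotations of the body frame about that axis. We replace the state of such an agent by $(n_j,R_j\omega_j)\in\mathcal S^2\times\mathbb R^3$. Preimages of null sets under this reduction are null.

We apply LaSalle's principle to (3). On a trajectory with $\dot V\equiv0$, we have $\omega_j=\Omega_j\bar n_j$ for some scalar $\Omega_j$, so $n$ is constant. Then $R_jT_j=\sum_lf'_{jl}\,n_j\times n_l$ is constant. It is the derivative of the bounded vector $R_jJ_j\omega_j$, so it vanishes. Removing leaves one at a time shows that $n_j=\pm n_l$ on each edge.

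Equation (1) now becomes

$$\dot\Omega_jJ_j\bar n_j+\Omega_j^2\,\bar n_j\times J_j\bar n_j=0.$$

Hence $\dot\Omega_j=0$, and $\Omega_j=0$ if $\bar n_j$ is not principal. These states are equilibria of the reduced system. Every trajectory therefore approaches one of the compact sets $\mathcal K_{\epsilon,c}$ of equilibria with pattern $\epsilon$ and $V\le c$, where $c\in\mathbb N$.

Let $\epsilon\ne\mathbf 1$ and linearize at a point of $\mathcal K_{\epsilon,c}$, taking $n_1=e_3$. The tilts, viewed in $\mathbb R^{2N}$, satisfy

$$M\ddot\theta+(kI+\mathsf G)\dot\theta+(L\otimes I_2)\theta=0,$$

with constant matrices $M>0$ and $\mathsf G=-\mathsf G^T$. For a principal axis, this is (5) with $A_j=B_j$. For a non-principal axis, the agent is at rest and $T_j\perp\bar n_j$. Its block of $\mathsf G$ is then zero, and its block of $M^{-1}$ is the compression of $R_jJ_j^{-1}R_j^T$ to $e_3^\perp$.

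The tangent subspace on which all tilts agree and $\dot\theta=0$ is invariant. The linearization is nilpotent there, since it only converts spin variations into roll variations. On the quotient by this subspace, the function

$$V_2=\tfrac12\dot\theta^TM\dot\theta+\tfrac12\theta^T(L\otimes I_2)\theta$$

satisfies $\dot V_2=-k\|\dot\theta\|^2$. A constant or periodic solution of the quotient system thus has $\dot\theta=0$ and $L\theta=0$, so it is zero. Hence the quotient has no eigenvalue on the imaginary axis. It is not Hurwitz, because $V_2$ is nonincreasing and takes negative values.

By compactness, the real parts of the quotient eigenvalues are bounded away from zero on $\mathcal K_{\epsilon,c}$. Proposition 2 therefore applies with a small $\gamma$. A countable union over $c$ and $\epsilon\neq\mathbf 1$ completes the proof. ∎

The next result shows that the class of safe agents cannot be enlarged. It includes intermediate axes.

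**Theorem 7.** Let agent 1 be any agent that is not safe, and let $k>0$. Consider the path $1-2-3$, with $J_2=J_3=mI$ and $f_{12}(s)=f_{23}(s)=hs$. There are $m,h>0$ for which the pattern $(1,1,-1)$ has a trapping spin vector. In particular, a nonempty open set of initial conditions does not synchronize.

*Proof.* Put $a=(A_1+B_1)/2$, $b=(A_1-B_1)/2\neq0$, and $\varrho=a-C_1/2$. By (6), we may assume $4k<|b|$. For large $m$, choose

$$h=3m/8,\qquad \Omega_1=1,\qquad \Omega_2=\Omega_3=2+\varrho/m.$$

Here

$$L=h\begin{bmatrix}1&-1&0\\-1&0&1\\0&1&-1\end{bmatrix},\qquad e^{i\phi_1}\mathcal J_1w_1=a\dot\theta_1+be^{2i\phi_1}\dot{\bar\theta}_1.$$

When (5) is written in terms of $\theta$, the angles $\phi_2,\phi_3$ do not appear. In the variables $e^{-i\phi_1}\theta$, it is a real time-invariant system of order 12, independent of $\phi(0)$.

Write its eigenvalues as $i(\nu-1)$, so that decay means $\operatorname{Im}\nu>0$. The twelve roots $\nu$ are symmetric under $\nu\mapsto2-\bar\nu$. The constant solutions $\theta\in\mathbb C\mathbf 1$ account for $\nu=0$ and $\nu=2$. We must show that the other ten roots have positive imaginary parts.

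Put $\nu'=2-\nu$. In the complexified system, substitute $\theta\propto e^{i\nu t}$ and $\bar\theta\propto e^{-i\nu't}$, and eliminate agents 2 and 3. Wherever the denominators below are nonzero, the characteristic equation is

$$\Phi(\nu):=Z_k(\nu)Z_{-k}(\nu')-b^2(\nu\nu')^2=0,$$

where

$$Z_k(\nu)=a\nu\nu'+(ik-2\varrho)\nu+\frac{hX(X-2h)}{X^2-hX-h^2},\qquad X=m\nu\nu'+(ik+\varrho)\nu.$$

We let $m\to\infty$ in three regimes. In each, the denominators are nonzero for large $m$ and the expansions are locally uniform, so Rouché's theorem applies.

*i)* Let $\nu=\frac12+\lambda/m$. Then $Z_k(\nu)\to2\lambda+\frac34a+\frac32ik$ and $Z_{-k}(\nu')\to2\lambda+\frac34a-\frac92ik$. Thus

$$\Phi\to\big(2\lambda+\tfrac34a-\tfrac32ik\big)^2-\tfrac9{16}(b^2-16k^2).$$

Both zeros have $\operatorname{Im}\lambda=3k/4$. Together with their mirror images near $3/2$, they give four decaying roots.

*ii)* Let $\nu=2+\lambda/m$. Then $Z_k(\nu)\to-4\lambda+6ik$ and $Z_{-k}(\nu')\to-4\lambda$, so $\Phi\to16\lambda(\lambda-\frac32ik)$. This gives the exact root $\nu=2$ and one decaying root. Their mirror images are $\nu=0$ and another decaying root.

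*iii)* Let $\nu=1+\sqrt m\,\lambda$, with $\lambda\ne0$. The fraction in $Z_{\pm k}$ is $h+O(1)$, and

$$\frac{\Phi}{m^2}=\Big(\frac38-A_1\lambda^2+\frac{ik\lambda}{\sqrt m}\Big)\Big(\frac38-B_1\lambda^2+\frac{ik\lambda}{\sqrt m}\Big)+O(1/m).$$

The four limiting zeros are simple because $A_1\ne B_1$. For the corresponding roots, $\operatorname{Im}\nu$ tends to $k/(2A_1)$ or $k/(2B_1)$.

This accounts for ten decaying roots. The last statement follows from Proposition 3. ∎

## VI. Arbitrary Graphs

In Theorem 7, the network was built around the given body. We now fix the graph, the distance functions and the bodies in advance, and choose only the gain and the spins. We begin with flat plates that point along their normals.

**Theorem 8.** Consider a connected graph, a nondegenerate pattern $\epsilon$, and principal pointing axes with $C_j=A_j+B_j$ and $A_j\ne B_j$ for all $j$. For every $\Omega\in(0,\infty)^N$, the spin vector $\Omega/k$ is trapping for $\epsilon$ for all sufficiently small $k$. In particular, the fraction of the box $(0,1/k)^N$ that consists of trapping spin vectors tends to one as $k\to0$.

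*Proof.* Apply (6) with $c=k$, and put $\delta=k^2$. By Proposition 5, the system becomes $\dot z=\delta(F+K)z$, with $F$ and $K$ formed from $\Omega$ and $L$.

Here $\beta_j=0$, so the antilinear frequencies in (8) are $2\Omega_j\ne0$. The mean $\langle E^\dagger HE\rangle$ is therefore complex-linear as well as symmetric, and $\langle F\rangle$ is skew-Hermitian. The matrix $\mathsf s$ is constant and invertible, so $\langle F\rangle_{x\eta}=-i\bar{\mathsf s}HW$ is injective. Proposition 1 applies. The last statement follows by dominated convergence. ∎

For a body that is not flat, $\beta_j\neq0$, and this direct coupling averages out. We recover a coupling at second order, through the network. A precessing asymmetric body wobbles at twice its spin rate, and that wobble can drive the nutation of a neighbor. A spanning tree has $N-1$ edges, which provides one such resonance for each precession.

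Let

$$\mathcal I=\{(A,B,C)\in(0,\infty)^3:\ (C-A)(C-B)>0,\ \ C<A+B\}.$$

This set contains the moments of every three-dimensional body whose pointing axis has the strictly largest or strictly smallest moment.

**Theorem 9.** Fix a connected graph, its distance functions, and a nondegenerate pattern $\epsilon$, and let all pointing axes be principal. For almost all $(A_j,B_j,C_j)_{j=1}^N\in\mathcal I^N$, there are $\Omega^0\in(0,\infty)^N$, $\Omega^1\in\mathbb R^N$ and $k_0>0$ such that

$$k^{-1/3}\Omega^0+k^{1/3}\Omega^1$$

is trapping for $\epsilon$ whenever $0<k<k_0$.

*Proof.* **Step 1: the leading spins.** Take a depth-first-search spanning tree rooted at agent 1, and let $p(j)$ be the parent of $j\ge2$. In such a tree, two children of the same parent are never neighbors in the graph. Define

$$\Omega_1^0=1,\qquad (1+\mu_j)\Omega^0_j=2\Omega^0_{p(j)}.$$

From now on, $\alpha,\beta,G,H,W$ and $\nu_m$ denote their values at $\Omega^0$. Since $\alpha_j=\alpha_{p(j)}+\beta_{p(j)}$, we have

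$$\alpha_j=\alpha_1+\sum_{l\text{ a strict ancestor of }j}\beta_l. \tag{9}$$

We claim that the following properties hold for almost all inertias:

- (a) $A_j\neq B_j$ for all $j$, and $\alpha_1,\beta_1,\dots,\beta_N$ are rationally independent.
- (b) No eigenvector of $H$ with a nonzero eigenvalue has a zero entry.

For (a), the map $(\mu_j)\mapsto(\beta_j/\alpha_1)$ is a diffeomorphism from $(-1,1)^N$ onto $(0,\infty)^N$. Its inverse is given by (9) and $\mu_j=(\alpha_j-\beta_j)/(\alpha_j+\beta_j)$. Rational dependence therefore occurs on a null set of $(\mu_j)$. Its preimage in $\mathcal I^N$ is null, because $\mu$ is analytic and nonconstant on each component of $\mathcal I$.

For (b), multiplying each $J_j$ by a positive scalar leaves $\Omega^0$ unchanged and makes $G$ an arbitrary positive diagonal matrix. By Fubini's theorem, it suffices to prove (b) for almost all $G$.

Suppose that $Lv=\nu Gv$, where $\nu\ne0$ and the real vector $v\neq0$ has a proper support $\mathcal V$. Some $l\notin\mathcal V$ has a neighbor in $\mathcal V$, so $(Lv)_l=0$ is a nontrivial linear condition on $v\in\mathbb R^{\mathcal V}$. With $v$ taken up to scale, the pair $(v,\nu)$ has at most $|\mathcal V|-1$ free parameters. These determine the $|\mathcal V|$ numbers $g_j=(Lv)_j/(\nu v_j)$, $j\in\mathcal V$, smoothly. Such matrices $G$ form a null set, which proves the claim.

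Assume (a) and (b). Property (b) implies that the $\nu_m$ are simple, so the eigenvectors can be chosen to depend smoothly on the spins near $\Omega^0$.

**Step 2: averaging over the fast time.** Put $\delta=k^{2/3}$ and apply (6) with $c=k^{1/3}$. The data become $(\Omega^0+\delta\Omega^1,\ \delta^2,\ \delta L)$. Introduce the slow time $\tau=\delta t$. The phases of $\mathsf c_j$ and $\mathsf s_j$ are then

$$\phi_j(0)+\alpha_jt+(1+\mu_j)\Omega_j^1\tau\qquad\text{and}\qquad \phi_j(0)+\beta_jt+(1-\mu_j)\Omega_j^1\tau.$$

Expanding the remaining coefficients of (7) in $\delta$ gives

$$\dot z=\big(\delta F+\delta^2(F_1+K)+O(\delta^3)\big)z,$$

uniformly in $t$ and $\phi(0)$. Here $F,F_1,K$ are trigonometric polynomials in $(t,\tau)$ that do not depend on $\delta$. The $t$-frequencies of $F$ and $F_1$ belong to (8), and $iF$ and $iF_1$ are symmetric.

Take means over $t$ at fixed $\tau$. Let $U$ be the zero-mean $t$-primitive of $F-\langle F\rangle$. Let $U_2$ be the zero-mean $t$-primitive of the oscillating part of

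$$FU+F_1+K-U\langle F\rangle-\partial_\tau U.$$

Both are bounded, and the last two terms of this expression have zero mean. The substitution $z=(I+\delta U+\delta^2U_2)\zeta$ therefore gives

$$\frac{d\zeta}{d\tau}=\Big(\langle F\rangle+\delta\big(\Sigma(\tau)-\operatorname{diag}(0,\Gamma)\big)+O(\delta^2)\Big)\zeta,\qquad \Sigma=\langle FU+F_1\rangle. \tag{10}$$

We next show that $\Sigma$ is skew-Hermitian. Express all frequencies in the basis $\alpha_1,\beta_1,\dots,\beta_N$. By (8) and (9), the coefficient of $\alpha_1$ is 0 for each linear term of $F,F_1,U$, and 1 for each antilinear term. It is then also 1 for each antilinear term of $FU$. Hence $\langle F\rangle$ and $\Sigma$ are complex-linear.

The real-linear maps $P$ for which $iP$ is symmetric form the symplectic Lie algebra. It contains $F$, $F_1$ and $U$. Since $\langle U\rangle=0$ and $\langle\partial_t(U^2)\rangle=0$, it also contains

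$$\langle FU\rangle=\tfrac12\langle[\partial_tU,U]\rangle.$$

Thus $i\Sigma$ is symmetric and complex-linear, which means that $\Sigma$ is skew-Hermitian.

Finally, the linear entry of $F$ from $x_l$ to $x_j$ is $-iH_{jl}(\mathsf c_j\bar{\mathsf c}_l+\bar{\mathsf s}_j\mathsf s_l)$. The $\beta_j$ are distinct and nonzero. By (9), $\alpha_j=\alpha_l$ with $j\ne l$ only for siblings, and then $H_{jl}=0$. Consequently,

$$\langle F\rangle=-i\Lambda,\qquad \Lambda=\operatorname{diag}(\nu_2,\dots,\nu_N,d_1,\dots,d_N),\qquad d_j=(|\mathsf c_j|^2+|\mathsf s_j|^2)H_{jj}.$$

The matrix $\Lambda$ does not depend on $\tau$, $\phi(0)$ or $\Omega^1$.

**Step 3: the coupling block.** The term $F_1$ contributes nothing to $\Sigma_{x\eta}$, since the frequencies in that block are $\alpha_j$ and $-\beta_j$. Put $v=HW\eta$. Integrating $F(\eta,0)$ gives

$$U(\eta,0)=\big(0,\ -\alpha^{-1}\mathsf c\bar v+\beta^{-1}\bar{\mathsf s}v\big).$$

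Hence $\psi=EU(\eta,0)$ has components

$$\psi_l=\Big(\frac{|\mathsf s_l|^2}{\beta_l}-\frac{|\mathsf c_l|^2}{\alpha_l}\Big)v_l+\Big(\frac1{\beta_l}-\frac1{\alpha_l}\Big)\mathsf c_l\mathsf s_l\bar v_l.$$

The $x_j$-component of $FU(\eta,0)$ is $-i\sum_lH_{jl}(\mathsf c_j\bar\psi_l+\bar{\mathsf s}_j\psi_l)$. Its $t$-frequencies are

$$\alpha_j,\qquad -\beta_j,\qquad \alpha_l+\beta_l-\beta_j,\qquad \alpha_j-\alpha_l-\beta_l.$$

By (a) and (9), only the last one can vanish, and it does so exactly when $l=p(j)$. For $j\ge2$ and $p=p(j)$, we obtain

$$\Sigma_{x_j\eta_m}=-iH_{jp}\Big(\frac1{\beta_p}-\frac1{\alpha_p}\Big)\,\mathsf c_j\bar{\mathsf c}_p\bar{\mathsf s}_p\;\nu_mW_{pm}. \tag{11}$$

Every factor is nonzero, because $j$ and $p$ are neighbors, $\mu_p\ne0$, $A_p\ne B_p$, and (b) holds. As a function of $\tau$, the entry (11) is a single exponential with frequency $(1+\mu_j)\Omega_j^1-2\Omega_p^1$.

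**Step 4: one precession for each edge.** Define

$$\Omega_1^1=0,\qquad (1+\mu_j)\Omega_j^1=2\Omega^1_{p(j)}+\nu_j-d_j\quad(j\geq2).$$

The substitution $\zeta=e^{-i\Lambda\tau}\chi$ turns (10) into

$$\frac{d\chi}{d\tau}=\Big(\delta\big(e^{i\Lambda\tau}\Sigma(\tau)e^{-i\Lambda\tau}-\operatorname{diag}(0,\Gamma)\big)+O(\delta^2)\Big)\chi.$$

The $\tau$-mean of $e^{i\Lambda\tau}\Sigma(\tau)e^{-i\Lambda\tau}$ is skew-Hermitian. For $j\ge2$, the entry from $\eta_m$ to $x_j$ now has frequency $\nu_j-\nu_m$, so it survives averaging exactly when $m=j$. Rows $2,\dots,N$ of the averaged coupling block thus form an invertible diagonal matrix, for every $\phi(0)$. Proposition 1, with parameter $\phi(0)$, completes the proof. ∎

**Corollary 10.** Fix a connected graph and its distance functions. Consider either the plates of Theorem 8, or principal pointing axes with almost any inertias in $\mathcal I^N$. For all sufficiently small $k$, the following statements hold.

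*i)* If the graph is a tree, each of the $2^{N-1}$ patterns attracts a nonempty open set of initial conditions. This includes the global maximum of $D$, where all neighbors are opposed.

*ii)* If $f_{jl}(s)=h_{jl}s$ with positive weights $h_{jl}$, a nonempty open set of initial conditions converges to polarized configurations.

*Proof.* There are finitely many patterns, so one null set and one threshold for $k$ serve for all nondegenerate ones. Statement *i)* follows from Theorems 8 and 9 and Proposition 3.

For *ii)*, it suffices to find a nondegenerate pattern $\epsilon\ne\mathbf 1$. By the matrix-tree theorem, $\epsilon$ is nondegenerate exactly when

$$\Delta(\epsilon)=\sum_{\mathcal T}\prod_{\{j,l\}\in\mathcal T}\epsilon_j\epsilon_lh_{jl}\neq0,$$

where $\mathcal T$ ranges over the spanning trees. Each $\mathcal T$ has a leaf other than agent 1, and changing the sign of that leaf negates the term of $\mathcal T$. Hence $\sum_\epsilon\Delta(\epsilon)=0$. Since $\Delta(\mathbf 1)>0$, some other pattern has $\Delta(\epsilon)<0$. ∎

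The instability of opposed neighbors on trees, remarked in [1], therefore does not extend to spinning agents. The convergence theorems of [1] are unaffected. They guarantee synchronization under bounds on $V(0)$, or for unbounded distance functions, and both hypotheses exclude polarized limits.

## VII. Conclusions

Under the two-torque law, the spin that is left uncontrolled can decide where the network converges. With small damping and generic major or minor pointing axes, it can stabilize any nondegenerate pattern on any connected graph. On trees, the agents that can cause a failure are exactly those that point along a principal axis with unequal transverse moments.

We have not estimated the size of the regions of attraction, and the spins constructed in Theorem 9 are finely tuned. It remains open whether the genericity assumption in that theorem can be removed, and which non-collinear equilibria can be stabilized in the same way.

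## Appendix: Proof of Proposition 2

Both $\mathcal S^2\times\mathbb R$ and $SO(3)\times\mathbb R^6$ are diffeomorphic to open subsets of Euclidean spaces. After appending variables that obey $\dot v=-v$, we may assume that $X$ is defined on an open subset of $\mathbb R^n$. Let $X'$ denote its Jacobian.

At each point of $\mathcal K$, the matrix $X'-\gamma I$ is hyperbolic. Hence there is a symmetric $Q$ with

$$Q(X'-\gamma I)+(X'-\gamma I)^TQ>0.$$

Testing on an eigenvector whose eigenvalue has real part greater than $\gamma$ shows that every such $Q$ has a positive eigenvalue. The inequality is an open condition and is convex in $Q$. A partition of unity therefore gives a smooth solution $Q(x)$ near $\mathcal K$.

Consider two trajectories $x$ and $x+d$ that stay within distance $\varepsilon$ of $\mathcal K$, and put $q=d^TQ(x)d$. Along both, $X=O(\varepsilon)$, so $\dot d$ and $\frac d{dt}Q(x)$ are $O(\varepsilon)$. By uniform continuity of $X'$, there are $c,c',r>0$ such that, for all small $\varepsilon$,

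$$2\gamma q+c\|d\|^2\le\dot q\le c'\varepsilon\|d\|\qquad\text{whenever }\|d\|\le r.$$

Fix such an $\varepsilon$ with $\varepsilon<cr/c'$. Suppose that $\|d(0)\|<r$ and $q(0)>0$. As long as $\|d\|\le r$, we have $q>0$, and hence $\|d\|\le c'\varepsilon/c<r$. The inequalities therefore hold for all time. Then $q$ grows exponentially while $d$ stays bounded, which is impossible.

Let $\mathcal W$ be the closed set of points whose forward trajectories stay within distance $\varepsilon$ of $\mathcal K$. We have shown that, for each $x\in\mathcal W$, the set $\mathcal W$ misses the nonempty open truncated cone

$$\{x+d:\ \|d\|<r,\ d^TQ(x)d>0\}.$$

Thus $\mathcal W$ contains no Lebesgue density point, and it is null. Every trajectory that approaches $\mathcal K$ lies in $\mathcal W$ at some integer time. The flow maps are $\mathcal C^1$ diffeomorphisms onto their images, so the corresponding initial conditions lie in a countable union of null sets. ∎
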